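# Minimax Estimation of Saturating Sparse Additive Gene Regulatory Networks From One Steady-State Snapshot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse additive differential equations describe gene regulatory networks with nonlinear effects and feedback, but their statistical theory rests on eigenvalue conditions that can fail. We study the model with linear degradation and independent Brownian noise. The data are error-free measurements of all $p$ genes in $n$ independent cells at steady state. We assume bounded in-degree, degradation rates and noise levels in a fixed positive range, and bounded regulation functions of smoothness $\varrho\ge1$ that are constant outside a known interval. For every such network, cyclic or not, we prove a stability inequality with constants free of $p$. With known noise levels, a linear programming procedure then estimates all regulation functions uniformly at the rate $\{\log(np)/n\}^{\varrho/(2\varrho+5)}$, and this rate is minimax. With unknown noise levels and edge strengths bounded below, the directed graph is recovered exactly, and the same rate holds for each gene's drift relative to its noise level. If the functions are only required to level off polynomially, no estimator achieves a polynomial rate uniformly.

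KEY WORDS: Feedback loops; High-dimensional data; Minimax rate; Nonparametric additive models; Stationary diffusion; Variable selection.

## 1. INTRODUCTION

A gene regulatory network (GRN) is directed, contains feedback loops, and has nonlinear effects. To capture these features, Wu, Lu, Xue, and Liang (2014) introduced the sparse additive ordinary differential equation (SA-ODE)

$$X_k'(t)=\mu_k+\sum_{j=1}^p f_{kj}(X_j(t)),\qquad k=1,\dots,p. \tag{1.1}$$

Their goal was to select the nonzero $f_{kj}$ and estimate them at the optimal rate when $p$ far exceeds the sample size.

The main obstacle is that a time course is a curve, along which different genes may explain one another. For example, $X_1=e^t$, $X_2=e^{2t}$ satisfies both $X_2'=2X_2$ and $X_2'=2X_1^2$. Wu et al. invoke an eigenvalue bound from additive regression (Huang, Horowitz, and Wei 2010), and this example shows that such a bound does not follow from (1.1). Chen, Shojaie, and Witten (2017) impose eigenvalue and irrepresentability conditions on the unknown trajectory. Schötz (2024) obtains minimax rates for general vector fields in fixed dimension when the trajectories cover the domain.

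In their application, Wu et al. reduce 34 replicates to a mean curve. We ask whether variation between units can instead supply the missing eigenvalue bound. Single-cell assays measure many cells, but each cell only once. We therefore add intrinsic noise to (1.1) and write the degradation term separately:

$$dX_k=F_k(X)\,dt+\sqrt{2a_k}\,dW_k,\qquad F_k(x)=\mu_k-\gamma_kx_k+\sum_{j=1}^pf_{kj}(x_j), \tag{1.2}$$

where the $W_k$ are independent Brownian motions. The data are $n$ independent draws from the stationary law.

A stationary law does not determine a general drift (Weinreb et al. 2018). For linear drifts, Varando and Hansen (2020) proposed a penalized estimator, and Dettling et al. (2023) characterized identifiability on a given graph. For nonlinear drifts, Lorch, Krause, and Schölkopf (2024) developed a fitting method, and Zweig et al. (2025) proved identifiability from interventions in a small-noise limit. Wittenstein, Leibovich, and Hilfinger (2022) recover reaction rates from snapshots when the relevant interactions are known. The closest work is by Schwank and Drton (2026a,b). They study nonparametric recovery of drifts structured by an acyclic graph, and local identification on given graphs with feedback cycles. To our knowledge, no minimax rate has been published for nonparametric recovery of an unknown cyclic network from its stationary law.

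We determine that rate for networks of bounded in-degree whose regulation functions are constant outside a known interval. The precise class is Assumption A in Section 3.

1. The analog of the eigenvalue bound holds throughout the class, uniformly in $p$ (Theorem 1). It needs no acyclicity, genericity, weak coupling, or intervention.
2. With known noise levels, the minimax rate in the maximum norm is
$$\varepsilon_n=\{\log(np)/n\}^{\varrho/(2\varrho+5)},$$
and polynomially many linear programs attain it (Theorems 2 and 4).
3. With unknown noise levels and a minimum edge strength, the graph is selected exactly and each $F_k/a_k$ is estimated at the same rate (Theorem 3).
4. If the functions merely have polynomial or exponential tails, the minimax rate is slower than every power of $n$ (Theorem 4).

The proof uses two kinds of test functions. Narrow kernels show that the error of a well-fitting candidate is nearly Hölder continuous, with a constant proportional to its own size. Exponential tilts then move a target gene and all but one of its regulators into saturation. This isolates a single value of a single error component. Together the two estimates give a contraction, so a fixed tilt suffices however large $n$ is.

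Several ingredients are borrowed. Generator-based moment conditions are due to Hansen and Scheinkman (1995), and we constrain them as in the Dantzig selector (Candès and Tao 2007). The centering in (2.2) follows the partialling-out idea of Robinson (1988). The tilts are related to identification at infinity (Chamberlain 1986) and to the use of extremes in causal discovery (Gnecco et al. 2021).

Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. MOMENT CONDITIONS AND VARIABLE SELECTION

Fix constants $L,M\ge1$ and an integer $q\ge1$. Call a function *saturating* if it is continuous, constant on $(-\infty,-M]$, and zero on $[M,\infty)$. The value zero is only a normalization of the intercept.

A *candidate* $(\tilde a,\tilde F)$ consists of numbers $\tilde a_k\in[1/L,L]$ and a drift of the form (1.2), with saturating components and arbitrary real $\tilde\mu_k,\tilde\gamma_k$. For $G_k(x)=\nu_k+\delta_kx_k+\sum_jg_{kj}(x_j)$ with saturating $g_{kj}$, put

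$$\|G_k\|=|\nu_k|+|\delta_k|+\sum_j\|g_{kj}\|_\infty,\qquad \|G\|=\max_k\|G_k\|.$$

Let $X$ have the true stationary law. The discrepancy of a candidate at a test function $\phi$ is

$$\mathcal E(\phi)=\sum_i \mathrm E\{\tilde a_i\,\partial_i^2\phi(X)+\tilde F_i(X)\,\partial_i\phi(X)\}. \tag{2.1}$$

It is linear in the candidate and vanishes at the truth. Steps I and II below are followed by Step III if the $a_k$ are known, and by Step IV otherwise.

### 2.1 Step I. Test Functions

Let $K$ be a smooth probability density supported in $[-1,1]$, and let $\psi=\tanh$. For a bandwidth $\ell\le1$, put $K_y(u)=\ell^{-1}K\{(u-y)/\ell\}$. A *grid* in an interval contains both endpoints and has equal spacing between $\ell/2$ and $\ell$. Let $\mathcal Y$ be a grid in $[-M,M]$.

The *local tests* are

$$\int_{-\infty}^{x_j}K_y(u)\,du\quad\text{and}\quad\{\psi(x_k)-z_{kjy}\}K_y(x_j),\qquad j\ne k,\ y\in\mathcal Y. \tag{2.2}$$

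The centering constants $z_{kjy}\in[-1,1]$ are meant to satisfy

$$\left|z_{kjy}-\frac{\mathrm E\{\psi(X_k)K_y(X_j)\}}{\mathrm E K_y(X_j)}\right|\le\ell. \tag{2.3}$$

For a large constant $\theta$, the *tilt tests* are

$$\phi(x)=\exp\Big\{\sigma\lambda_kx_k+\sum_{i\in I}\lambda_ix_i-\theta U(x)\Big\}. \tag{2.4}$$

Here $\sigma=\pm1$, $k\notin I$, and $|I|\le2q$. The parameter $\lambda_k$ runs over a grid in $[\theta,2\theta]$, and each $\lambda_i$, $i\in I$, over a grid in $[\theta^{3/4},2\theta^{3/4}]$. Either $U=0$, or $U=(x_j-y)^2$ with $j\notin I\cup\{k\}$ and $y\in\mathcal Y$. Let $\Phi$ be the set of all local and tilt tests.

### 2.2 Step II. Splines and Empirical Discrepancies

Divide $[-M,M]$ into $m_n=\lceil\{n/\log(np)\}^{1/(2\varrho+5)}\rceil$ intervals of equal length $h$, and set $\ell=\kappa h$ for a small constant $\kappa$. Take the B-splines of degree $\lceil\varrho\rceil$ with repeated boundary knots. Discard the one that is nonzero at $M$, and extend the others, $B_m$, by constants.

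A *spline candidate* has $\tilde f_{kj}=\sum_m\beta_{kjm}B_m$. Its coefficient norm is

$$|\tilde F_k|_*=|\tilde\mu_k|+|\tilde\gamma_k|+\sum_j\max_m|\beta_{kjm}|,\qquad|\tilde F|_*=\max_k|\tilde F_k|_*.$$

Every expectation is estimated by the median of the means of $\lceil A_0\log(np)\rceil$ equal blocks of observations.

Use the first half of the sample to estimate the numerator and denominator in (2.3). Let $z_{kjy}$ be their ratio truncated to $[-1,1]$, or zero if the ratio is undefined. Use the second half to estimate the expectations of

$$\partial_i^2\phi,\qquad\partial_i\phi,\qquad x_i\partial_i\phi,\qquad B_m(x_j)\partial_i\phi \tag{2.5}$$

for all $\phi\in\Phi$ and all $i,j,m$. Substitution in (2.1) gives $\hat{\mathcal E}(\phi)$, which is linear in the candidate's coefficients. A spline candidate is *admissible* if

$$\max_{\phi\in\Phi}|\hat{\mathcal E}(\phi)|\le A_1\varepsilon_n.$$

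### 2.3 Step III. Estimation With Known Noise Levels

Fix $\tilde a=a$. Start from $\hat F^0=0$ and put $r_t=2^{-t}r_0$.

In round $t$, for each gene $k$, search over the sets $S\not\ni k$ of size at most $q$ for an admissible $\tilde F$ such that

$$|\tilde F-\hat F^t|_*\le r_t,\qquad\tilde f_{kj}=0\ \text{ for }j\notin S\cup\{k\}.$$

The other rows of $\tilde F$ need not be sparse, so for each $S$ this is a linear feasibility problem. Keep the $k$th row of any solution as $\hat F_k^{t+1}$.

Stop when some gene has no solution, or when $t=\lceil\log_2n\rceil$, and return $\hat F=\hat F^t$.

### 2.4 Step IV. Estimation With Unknown Noise Levels

For $j\ne k$, let $\hat T_{kj}$ be the plug-in estimate of

$$T_{kj}=\sum_{\sigma=\pm1}\log\frac{\mathrm Ee^{\sigma\theta X_k}\;\mathrm Ee^{\theta^{3/4}X_j}}{\mathrm Ee^{\sigma\theta X_k+\theta^{3/4}X_j}}. \tag{2.6}$$

Select $\hat S_k=\{j\ne k:\hat T_{kj}>\theta c_f/(2L)\}$, where $c_f$ is the constant in Assumption B.

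Return any admissible $(\hat a,\hat F)$ with $|\hat F|_*\le r_0$ and $\hat f_{kj}=0$ for $j\notin\hat S_k\cup\{k\}$. This is one linear feasibility problem. If it has no solution, return an arbitrary candidate.

## 3. THEORETICAL RESULTS

Let $S_k=\{j\ne k:f_{kj}\not\equiv0\}$ and $\operatorname{osc}f=\max f-\min f$. Write $\varrho=r+\alpha\ge1$, with $r$ an integer and $0<\alpha\le1$.

**Assumption A.**

- (A1) For all $k$, we have $a_k,\gamma_k\in[1/L,L]$, $|\mu_k|\le L$, and $|S_k|\le q$.
- (A2) On $[-M,M]$, the derivatives of each $f_{kj}$ of orders $0,\dots,r$ are bounded by $L$, and $|f_{kj}^{(r)}(u)-f_{kj}^{(r)}(u')|\le L|u-u'|^\alpha$.
- (A3) Each $f_{kj}$ is saturating.

**Assumption B.** There is a known $c_f>0$ such that $\operatorname{osc}f_{kj}\ge c_f$ whenever $j\in S_k$.

Assumption B corresponds to condition (B2) of Wu et al. Nonlinear self-regulation and unbounded out-degree are allowed. Constants $c,C$ depend only on $q,L,M,\varrho$, and on $c_f$ where it is assumed. They never depend on $n$, $p$, or the network.

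Speeding up all genes by the same factor leaves the stationary law unchanged. We therefore compare a candidate with the truth through

$$c_k=\tilde a_k/a_k,\qquad G_k=\tilde F_k-c_kF_k=\nu_k+\delta_kx_k+\sum_jg_{kj}(x_j).$$

Also put

$$\mathcal E^*=\max_{\phi\in\Phi}|\mathcal E(\phi)|,\qquad\omega=\max_{k,j}\sup_{|u-u'|\le\ell}|g_{kj}(u)-g_{kj}(u')|.$$

A maximum over an empty set is zero.

**Theorem 1.** *Suppose Assumption A and (2.3) hold. For every $\eta>0$, the following is true if $\theta\ge\theta_0(\eta)$ and $\ell\le\ell_0(\eta,\theta)$, where these thresholds are uniform over the class and over $p$.*

*Take any candidate and any gene $k$. Let $D\not\ni k$ satisfy $|D|\le2q$ and $f_{kj}=\tilde f_{kj}=0$ for $j\notin D\cup\{k\}$. Then*

$$\|G_k\|+\max_{j\in D}|c_j-c_k|\operatorname{osc}f_{kj}\le\eta\Big(\|G\|+\max_{j\in D}|c_j-c_k|\Big)+C(\mathcal E^*+\omega). \tag{3.1}$$

In particular, if $\tilde a=a$ and every gene has at most $q$ other regulators in the candidate, then $\|\tilde F-F\|\le C(\mathcal E^*+\omega)$. This inequality plays the role of the restricted eigenvalue condition.

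In Theorems 2 and 3, the tuning constants $\theta,\kappa,r_0,A_0,A_1$ are suitably chosen functions of the class constants.

**Theorem 2.** *Suppose Assumption A holds, the $a_k$ are known, and $\log(np)\le cn$. With probability at least $1-1/(np)$, the estimator of Step III satisfies*

$$\|\hat F-F\|\le C\varepsilon_n.$$

*For fixed class constants, it requires $O(p^{q+1}\log n)$ linear programs, each of size polynomial in $n$ and $p$.*

**Corollary 1.** *On the event in Theorem 2, the graph $\{j\to k:\|\hat f_{kj}\|_\infty>C\varepsilon_n\}$ has no false edge and contains every edge with $\|f_{kj}\|_\infty>2C\varepsilon_n$.*

**Theorem 3.** *Suppose Assumptions A and B hold and $\log(np)\le cn$. With probability at least $1-1/(np)$, Step IV gives $\hat S_k=S_k$ for every $k$, and*

$$\max_k\Big\|\frac{\hat F_k}{\hat a_k}-\frac{F_k}{a_k}\Big\|+\max_k\max_{j\in S_k}\Big|\frac{\hat a_j}{\hat a_k}-\frac{a_j}{a_k}\Big|\le C\varepsilon_n.$$

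**Theorem 4.** *Let $a_k=\gamma_k=1$ be known, and consider the loss $\max_{k,j}\sup_{[-M,M]}|\hat f_{kj}-f_{kj}|$.*

*(i) Let $p\ge2$, $\log(np)\le cn$, and let $c_f$ be a sufficiently small constant. For every estimator, there is a network satisfying Assumptions A and B under which the loss is at least $c\varepsilon_n$ with probability at least $1/2$.*

*(ii) Replace (A3) by the requirement that $f_{kj}$ be Lipschitz, with $f_{kj}(M)=0$ and $|f_{kj}'(u)|\le L(1+|u|)^{-\tau}$ for $|u|>M$, where $\tau>1$. Let $p=2$ and let $n$ be large. For every estimator, there is such a network under which the loss is at least $c_\tau(\log n)^{-\tau/2}$ with probability at least $1/3$. With the envelope $Le^{-|u|}$, the corresponding bound is $c\exp(-3\sqrt{\log n})$.*

*Remark 1.* Additive regression has $2\varrho+1$ in the denominator of the exponent. The denominator here is $2\varrho+5$ because the regulator's own diffusion smooths $f_{kj}$ twice before it affects the stationary law.

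*Remark 2.* Theorems 2 and 3 give consistency whenever $\log p=o(n)$. Theorem 3 selects the directed graph from $O(\log p)$ cells.

## 4. CONCLUDING REMARKS

In the saturating additive model, intrinsic noise supplies the conditioning that a single deterministic time course can lack. One steady-state sample then gives variable selection and optimal estimation in high dimensions, including for networks with feedback.

The sampling scheme differs from that of Wu et al., so the rates in the two articles are not directly comparable. Our upper bounds require all genes to be observed without measurement error. They also require exact saturation, which covers ramps and Hill functions clipped to a range where they satisfy (A2), but not unclipped Hill functions. Theorem 4(ii) shows that the usual Hill or logistic tail bounds alone cannot replace this condition.

The constants are large, and we make no claim about performance at practical sample sizes. Some growth is unavoidable. The construction for Theorem 4(ii), with $R=M$ and $s=1/(2M)$, gives two networks in our class, a fixed distance apart, that require at least order $e^{(M-1)^2/2}$ cells to distinguish. Sharp constants, measurement error, and interactions between regulators are not treated here.

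## APPENDIX: PROOFS

Put $b_k(x)=F_k(x)+\gamma_kx_k$ and $v_k=a_k/\gamma_k$. Then $|b_k|\le C$, and each $f_{kj}$ is $L$-Lipschitz on $\mathbb R$. The drift is a bounded Lipschitz perturbation of a stable linear drift and the noise is nondegenerate, so the stationary law exists and is unique.

Run the stationary process over $t\in\mathbb R$, with $X=X(0)$. Variation of constants gives

$$X_k(t)=Z_k(t)+\int_{-\infty}^te^{-\gamma_k(t-u)}b_k(X(u))\,du, \tag{A.1}$$

where $Z_k(t)=\sqrt{2a_k}\int_{-\infty}^te^{-\gamma_k(t-u)}dW_k(u)$. The $Z_k$ are independent stationary Ornstein–Uhlenbeck (OU) processes with variances $v_k$, and $|X_k-Z_k|\le C$.

Let $J_i(\phi)=\mathrm E(a_i\partial_i^2\phi+F_i\partial_i\phi)$. By Itô's formula, $\sum_iJ_i(\phi)=0$ for smooth $\phi$ whose derivatives up to order two grow at most exponentially. Hence, for any $k$,

$$\mathcal E(\phi)=\sum_i\mathrm E(G_i\partial_i\phi)+\sum_i(c_i-c_k)J_i(\phi). \tag{A.2}$$

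For a fixed gene $j$, let $m[\Psi]$ be the density of the signed measure $A\mapsto\mathrm E\{\Psi(X);X_j\in A\}$, and let $\pi_j=m[1]$. We write $\psi,\psi',\psi''$ for these functions evaluated at $x_k$, where $k\ne j$. The Hölder spaces are denoted by $C^\beta$, with $C^0=L^\infty$.

**Lemma A.1.** *If $\Psi$ is bounded, continuous, and depends on at most two coordinates, both different from $j$, then $\|m[\Psi]\|_{C^{3/2}(\mathbb R)}\le C\|\Psi\|_\infty$. Moreover, $\pi_j\ge c$ and $m[\psi']\ge c$ on $[-M,M]$.*

*Proof.* Apply the stationarity identity to functions of $x_j$ with compactly supported derivative. In the sense of distributions,

$$a_j\pi_j'(y)=\{-\gamma_jy+\mathrm E(b_j\mid X_j=y)\}\pi_j(y).$$

Thus the marginal has a locally absolutely continuous density. Solving this equation gives $ce^{-Cy^2}\le\pi_j(y)\le C$.

Let $\Lambda(\beta,d)$ be the supremum of $\|m[\Psi]\|_{C^\beta}$ over continuous $\Psi$ with $|\Psi|\le1$ that depend on at most $d$ coordinates, none equal to $j$. We have just shown that $\Lambda(0,d)\le C$.

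Let $P_t$ be the semigroup of $Z$. Stationarity gives $\frac d{dt}\mathrm EP_t\phi=-\mathrm E(b\cdot\nabla P_t\phi)$ for $t>0$. Therefore, for bounded continuous $\phi$,

$$\mathrm E\phi=\mathrm EP_1\phi+\int_0^1\mathrm E(b\cdot\nabla P_t\phi)\,dt.$$

Take $\phi$ to be $\Psi$ times a test function of $x_j$. Since $P_t$ acts coordinatewise,

$$m[\Psi]=P_1^*m[P_1\Psi]+\int_0^1\Big\{\sum_{i\ne j}P_t^*m[b_i\partial_iP_t\Psi]-P_t^*\big(m[b_jP_t\Psi]'\big)\Big\}dt. \tag{A.3}$$

The sum has at most $d$ nonzero terms.

For $t\le1$, the one-dimensional adjoint $P_t^*$ is a bounded dilation followed by a Gaussian convolution with variance of order $t$. For $\beta\in\{0,3/4\}$, the heat kernel bounds are

$$\|P_t^*u\|_{C^{\beta+3/4}}\le Ct^{-3/8}\|u\|_{C^\beta},\qquad\|P_t^*(u')\|_{C^{\beta+3/4}}\le Ct^{-7/8}\|u\|_{C^\beta}.$$

Also $\|\partial_iP_t\Psi\|_\infty\le Ct^{-1/2}$.

If $\Psi_1$ does not depend on $x_j$, additivity gives, for every $i$,

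$$m[b_i\Psi_1]=f_{ij}\,m[\Psi_1]+m[(b_i-f_{ij})\Psi_1].$$

The factor $f_{ij}$ is bounded and Lipschitz. The function $b_i-f_{ij}$ depends on at most $q+1$ coordinates, none equal to $j$. Since $t^{-7/8}$ is integrable, (A.3) yields

$$\Lambda(\beta+3/4,d)\le C_d\,\Lambda(\beta,d+q+1).$$

Two applications give $\Lambda(3/2,2)\le C$.

Finally, let $\chi_R(x_k)\in[0,1]$ be continuous, zero for $|x_k|\le R$, and one for $|x_k|\ge R+1$. The function $m[\chi_R]$ is nonnegative and $C$-Lipschitz. Its integral tends to zero uniformly as $R\to\infty$, by (A.1), so its supremum does too. For a fixed large $R$, we obtain $m[\psi']\ge\psi'(R+1)(\pi_j-m[\chi_R])\ge c$ on $[-M,M]$. ∎

In the next lemma and the proof of Theorem 1, fix $k$ and $D$ as in that theorem, and set

$$N=\|G\|+\max_{j\in D}|c_j-c_k|,\qquad\xi=\mathcal E^*+\omega+\ell^{1/2}N.$$

**Lemma A.2.** *Suppose (2.3) holds.*

*(i) For $y\in\mathcal Y$, $\;|\nu_k+\delta_ky+g_{kk}(y)|\le\sum_{j\in D}\|g_{kj}\|_\infty+C\xi$.*

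*(ii) For $j\in D$ and $u,u'\in\mathbb R$, $\;|g_{kj}(u)-g_{kj}(u')|\le CN|u-u'|^{1/2}+C\xi$.*

*(iii) For any candidate with $\tilde a=a$, every local test satisfies $|\mathcal E(\phi)|\le C\|G\|$.*

*Proof.* For any gene $j$, split $G_j=d_j+G_j^\circ$, where $d_j(u)=\nu_j+\delta_ju+g_{jj}(u)$ and $G_j^\circ=\sum_{i\ne j}g_{ji}(x_i)$. Lemma A.1 will be applied to such sums term by term.

For the first test in (2.2), identity (A.2) reads

$$\mathcal E(\phi)=\int K_y\,(d_j\pi_j+m[G_j^\circ]). \tag{A.4}$$

It follows that

$$d_j(y)=-m[G_j^\circ](y)/\pi_j(y)+O(\xi),\qquad y\in\mathcal Y. \tag{A.5}$$

Since $|m[G_j^\circ]|\le\pi_j\sum_{i\ne j}\|g_{ji}\|_\infty$, taking $j=k$ proves (i).

For the second test, write $z=z_{kjy}$. Using $J_j(\phi)=-J_k(\phi)$, we get

$$\begin{aligned}\mathcal E(\phi)={}&\int K_y\,g_{kj}\,m[\psi']+\int K_y'\,d_j\,(m[\psi]-z\pi_j)\\&+\int K_y\big\{m[(G_k-g_{kj})\psi']-m[\psi G_j^\circ]'+z\,m[G_j^\circ]'\big\}\\&+(c_k-c_j)\int K_y\big\{f_{kj}m[\psi']+m[a_k\psi''+(F_k-f_{kj})\psi']\big\}.\end{aligned}\tag{A.6}$$

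Lemma A.1 applies to every term, because $x_k\psi'(x_k)$ is bounded.

The function $m[\psi]-z\pi_j$ is Lipschitz, and its $K_y$-average is $O(\ell)$ by (2.3). It is therefore $O(\ell)$ on $[y-\ell,y+\ell]$. Since $\int|K_y'|\le C/\ell$, part (iii) follows from (A.4) and (A.6).

The same bound shows that $z=\zeta(y)+O(\ell)$, where $\zeta=m[\psi]/\pi_j$ is Lipschitz on $[-M,M]$. It also allows us to replace $d_j$ by $d_j(y)$ in the second integral of (A.6), with error $O(\omega+\ell N)$. After integration by parts and (A.5), that integral equals

$$\frac{m[G_j^\circ](y)}{\pi_j(y)}\big\{m[\psi]'(y)-\zeta(y)\pi_j'(y)\big\}+O(\xi).$$

Now let $j\in D$. In the other integrals, replace $z$ by $\zeta(y)$ and each $K_y$-average by the value at $y$. This gives

$$g_{kj}(y)\,m[\psi'](y)=\Upsilon(y)+O(\xi),\qquad y\in\mathcal Y,$$

for a function $\Upsilon$ with $\|\Upsilon\|_{C^{1/2}[-M,M]}\le CN$. Dividing by $m[\psi']$ proves (ii) on the grid. The definition of $\omega$ extends it to $[-M,M]$, and saturation extends it to $\mathbb R$. ∎

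For a function $\phi$ of the form (2.4), let $\mathrm P_\phi$ have density $\phi(X)/\mathrm E\phi(X)$ with respect to $\mathrm P$. Define

$$w=\log\mathrm E\phi-\frac12\sum_{i\in I\cup\{k\}}v_i\lambda_i^2,\qquad b^*=\sigma\mu_k+\sigma f_{kk}(\sigma M)+\sum_{i\in S_k\setminus I}\max(\sigma f_{ki}).$$

In Lemma A.3 and its applications, $o(\cdot)$ refers to $\theta\to\infty$. It is uniform over the class, over $p$, and over all parameters of the test, including values of the $\lambda_i$ between grid points.

**Lemma A.3.** *We have $w=\lambda_kb^*/\gamma_k+o(\theta)$ and $\mathrm E_\phi U=o(1)$. Moreover,*

$$\mathrm E_\phi|\sigma X_k-v_k\lambda_k|+\sum_{i\in I}\mathrm E_\phi|X_i-v_i\lambda_i|=O(\theta^{1/2}).$$

*In particular, $\mathrm E\phi\ge1$ for large $\theta$.*

*Proof.* Let $Q$ have density proportional to $\exp\{\sigma\lambda_kZ_k(0)+\sum_{i\in I}\lambda_iZ_i(0)\}$. Under $Q$, for $t\le0$, the processes $\sigma Z_k$ and $Z_i$, $i\in I$, acquire means $v_k\lambda_ke^{\gamma_kt}$ and $v_i\lambda_ie^{\gamma_it}$. Their covariances are unchanged. The other $W_i$ remain Brownian motions in the full filtration.

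Put

$$H=U(X(0))+\frac{\lambda_k}{\theta}\int_{-\infty}^0e^{\gamma_kt}\{b^*-\sigma b_k(X(t))\}\,dt.$$

By (A.1),

$$w=\frac{\lambda_kb^*}{\gamma_k}+\log\mathrm E_Qe^{-\theta H}+O(\theta^{3/4}),\qquad\frac{d\mathrm P_\phi}{dQ}=\frac{e^{-\theta H+O(\theta^{3/4})}}{\mathrm E_Qe^{-\theta H}}. \tag{A.7}$$

*Upper bound.* Fix $\epsilon\in(0,1/2)$ and put $T=L\log(1/\epsilon)$. Let $\Omega$ be the event that $\sigma X_k>M$ and $X_i>M$ for all $i\in I$ throughout $[-T,0]$. The supremum of an OU process on this interval has Gaussian tails, so

$$Q(\Omega^c)\le C_\epsilon\exp(-c_\epsilon\theta^{3/2}).$$

Always $H-U\ge-C$. On $\Omega$, the integrand in $H$ is nonnegative on $[-T,0]$, so $H-U\ge-C\epsilon$. Hence $\mathrm E_Qe^{-\theta(H-U)}\le2e^{C\epsilon\theta}$ for large $\theta$.

*Lower bound.* Let $I'=(S_k\cup\{j\})\setminus I$, with $j$ omitted if $U=0$. Let $\Omega'$ be the following event. Each $X_i$, $i\in I'$, stays within $\epsilon$ of a fixed maximizer of $\sigma f_{ki}$ in $[-M,M]$ during $[-T,-\epsilon]$, and $U(X(0))\le\epsilon$.

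Use Girsanov's theorem to remove the bounded drifts $b_i$, $i\in I'$, on $[-T-1,0]$. Since $|I'|\le q+1$, the resulting measure $Q'$ satisfies $\mathrm E_Q(dQ'/dQ)^2\le e^{C(T+1)}$.

Under $Q'$, these coordinates evolve as independent OU processes given their starting values. By (A.1), the starting values lie in a fixed box with probability at least $1/2$. An OU process gives positive probability to every open set of paths containing a continuous path from its starting point. All parameters here range over compact sets, so $Q'(\Omega')\ge c_\epsilon$. The Cauchy–Schwarz inequality then gives

$$Q(\Omega')\ge e^{-C(T+1)}Q'(\Omega')^2\ge c_\epsilon'.$$

On $\Omega\cap\Omega'$ we have $H\le C\epsilon$. Thus $\mathrm E_Qe^{-\theta H}\ge\frac12c_\epsilon'e^{-C\epsilon\theta}$ for large $\theta$.

*Conclusion.* Since $U\ge0$ and $\epsilon$ is arbitrary, both $\mathrm E_Qe^{-\theta H}$ and $\mathrm E_Qe^{-\theta(H-U)}$ equal $e^{o(\theta)}$. By (A.7), this proves the formula for $w$. It also gives $\mathrm E_\phi e^{\theta U}=e^{o(\theta)}$, so $\mathrm E_\phi U=o(1)$ by Jensen's inequality.

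Finally, $d\mathrm P_\phi/dQ\le e^{C\theta}$. Therefore

$$\mathrm P_\phi\{|Z_i(0)-\mathrm E_QZ_i(0)|>u\}\le\min(1,2e^{C\theta-cu^2}).$$

Integrating over $u$ and using (A.1) proves the remaining bound. ∎

**Proof of Theorem 1.** *Degradation terms.* For any gene $i$, the test $\phi=e^{\theta x_i}$ has $\mathcal E(\phi)=\theta\,\mathrm E(G_i\phi)$. By Lemma A.3, $\mathrm E_\phi X_i\ge c\theta$. Hence

$$|\delta_i|\le C(N+\mathcal E^*)/\theta\quad\text{for all }i. \tag{A.8}$$

*Two families of tests.* Fix $j\in D$, $y\in\mathcal Y$, and $\sigma$. The *far* test has $I=D$ and $U=0$. The *near* test has $I=D\setminus\{j\}$ and $U=(x_j-y)^2$.

Both involve only the coordinates in $D\cup\{k\}$. By (A.1) and (A.2), their discrepancies are Lipschitz in the $\lambda_i$ with constant $C_\theta N$. If $\ell$ is small enough given $\theta$, then $|\mathcal E(\phi)|\le\xi$ for all values of the $\lambda_i$ in their intervals.

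Put $\iota_i=J_i(\phi)/(\lambda_k\mathrm E\phi)$. Dividing (A.2) by $\lambda_k\mathrm E\phi$ gives

$$\sigma\mathrm E_\phi G_k+\frac1{\lambda_k}\sum_{i\in D}\mathrm E_\phi(G_i\,\partial_i\log\phi)+\sum_{i\in D}(c_i-c_k)\iota_i=O(\xi). \tag{A.9}$$

We evaluate the three terms in turn.

*First term.* By Lemma A.3, gene $k$ and all genes in $I$ are saturated with $\mathrm P_\phi$-probability $1-o(1)$. In the near test, $\mathrm E_\phi|X_j-y|^{1/2}=o(1)$. Lemma A.2(ii) and (A.8) therefore give

$$\mathrm E_\phi G_k=\nu_k+\sigma\delta_kv_k\lambda_k+g_{kk}(\sigma M)+\mathbf 1_{\rm near}\,g_{kj}(y)+o(1)N+O(\xi). \tag{A.10}$$

*Second term.* For $i\in I$, the summand is at most $C\theta^{-1/4}(N+|\delta_i|\theta^{3/4})$ in absolute value. For $i=j$ in the near test, it is at most $CN\,\mathrm E_\phi(U^{1/2}+U)$. By (A.8) and Lemma A.3, the second term is $o(1)N+O(\xi)$.

*Third term.* Differentiating $w$ gives the exact identities

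$$\iota_k=-\gamma_k\frac{\partial w}{\partial\lambda_k}+\sigma\mathrm E_\phi b_k,\qquad\iota_i=\frac{\lambda_i}{\lambda_k}\Big(-\gamma_i\frac{\partial w}{\partial\lambda_i}+\mathrm E_\phi b_i\Big),\quad i\in I.$$

Let $\langle\cdot\rangle$ denote the average over independent parameters, with $\lambda_k$ uniform and each $\log\lambda_i$, $i\in I$, uniform on its interval. This averaging turns the derivatives of $w$ into increments, which Lemma A.3 evaluates. We obtain

$$\langle\iota_i\rangle=o(1)\quad(i\in I),\qquad\langle\iota_k\rangle=-b^*+\sigma\langle\mathrm E_\phi b_k\rangle+o(1).$$

For the far test, the averaged third term is thus $o(1)N$.

For the near test, define $V_\sigma(y)=\max(\sigma f_{kj})-\sigma f_{kj}(y)$. Since $S_k\subset D$, Lemma A.3 gives $\langle\iota_k\rangle=-V_\sigma(y)+o(1)$. The $\iota_i$ sum to zero, so $\langle\iota_j\rangle=V_\sigma(y)+o(1)$.

*Conclusion.* Average (A.9), and subtract the far equation from the near one. The first three terms on the right of (A.10) cancel, leaving

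$$|\sigma g_{kj}(y)+(c_j-c_k)V_\sigma(y)|\le o(1)N+C\xi. \tag{A.11}$$

Now $V_1(y)+V_{-1}(y)=\operatorname{osc}f_{kj}$. Adding the two signs in (A.11) therefore bounds $|c_j-c_k|\operatorname{osc}f_{kj}$. Since $0\le V_\sigma\le\operatorname{osc}f_{kj}$, (A.11) then bounds $g_{kj}$ on the grid. Using $\omega$ between grid points, we get

$$\|g_{kj}\|_\infty+|c_j-c_k|\operatorname{osc}f_{kj}\le o(1)N+C\xi,\qquad j\in D.$$

Lemma A.2(i) at $y=M$, together with (A.8), gives the same bound for $|\nu_k|$. The other grid points then give it for $\|g_{kk}\|_\infty$.

The left side of (3.1) is consequently at most $\{o(1)+C\ell^{1/2}\}N+C(\mathcal E^*+\omega)$. Choose $\theta$ large and then $\ell$ small. ∎

We use three standard facts about splines (de Boor 2001). First, for $g=\sum_m\beta_mB_m$,

$$\|g\|_\infty\le\max_m|\beta_m|\le C_*\|g\|_\infty,$$

where $C_*$ depends only on the degree. Second, $\|g'\|_\infty\le C\|g\|_\infty/h$. Third, a function satisfying (A2) and (A3) is within $Ch^\varrho$ of such a spline in the supremum norm.

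Thus there is a spline drift $F^*$ with $\|F^*-F\|\le C\varepsilon_n$, whose components vanish whenever those of $F$ do. Choose the constant $r_0$ so that $|F^*|_*\le r_0$ throughout the class.

**Lemma A.4.** *Given $\eta>0$ and $\theta\ge\theta_0(\eta)$, one can choose $\kappa,A_0,A_1$ so that the following hold with probability at least $1-1/(2np)$ when $\log(np)/n$ is small enough.*

*(i) The candidate $(a,F^*)$ is admissible.*

*(ii) For every admissible candidate with $|\tilde F|_*\le2r_0$, and all $k,D$ as in Theorem 1, the left side of (3.1) is at most $2\eta N+C'\varepsilon_n$. The constant $C'$ may depend on $\eta$ and $\theta$.*

*Proof.* The median of $B$ block means, computed from $n'$ observations, is within $C\,\mathrm{sd}\cdot\sqrt{B/n'}$ of the mean with probability at least $1-e^{-B/8}$ (Lugosi and Mendelson 2019). We estimate at most $(np)^C$ expectations. For large $A_0$, all these bounds therefore hold together with the stated probability. For the second half of the sample, this is applied conditionally on the first. Note that $\sqrt{\log(np)/n}$ is of order $h^{\varrho+5/2}$.

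The numerator and denominator in (2.3) are estimated with error $O(h^{\varrho+5/2}\ell^{-1/2})$, and the denominator is bounded below. Hence (2.3) holds for small $h$.

Since $\pi_j\le C$, for a local test the first function in (2.5) has standard deviation $O(\ell^{-5/2})$. The others have standard deviation $O(\ell^{-3/2})$. For a tilt test, all standard deviations are at most $C_\theta$, by (A.1). Each test involves a bounded number of rows, and there are $O(1/h)$ basis functions. Simultaneously for all spline candidates, therefore,

$$\max_{\phi\in\Phi}|\hat{\mathcal E}(\phi)-\mathcal E(\phi)|\le C'\varepsilon_n(1+|\tilde F|_*). \tag{A.12}$$

For $(a,F^*)$ we have $\mathcal E^*\le C_\theta\|F^*-F\|$. This follows from Lemma A.2(iii) for local tests, and from (A.1) and (A.2) for tilt tests. Together with (A.12), it proves (i) for large $A_1$.

For a candidate as in (ii), (A.12) gives $\mathcal E^*\le C'\varepsilon_n$. Each $g_{kj}$ is a spline plus a function of size $O(\varepsilon_n)$, so $\omega\le C\kappa\|G\|+C\varepsilon_n$. The constants multiplying $\kappa\|G\|$ here and $\omega$ in (3.1) do not depend on the tuning constants. Taking $\kappa$ small, before choosing $A_0$ and $A_1$, proves (ii). ∎

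**Proof of Theorem 2.** Take $\eta=1/(16C_*)$ and work on the event of Lemma A.4. All candidates considered in Step III have $|\tilde F|_*\le\sum_tr_t\le2r_0$, and all $c_k$ equal one.

Suppose that $|\hat F^t-F^*|_*\le r_t$, which is true for $t=0$. Then $F^*$ is a solution for every $k$, so the round succeeds. Any solution satisfies $|\tilde F-F^*|_*\le2r_t$. Lemma A.4(ii), with $D=S\cup S_k$, gives

$$|\hat F_k^{t+1}-F_k^*|_*\le4C_*\eta r_t+C_1\varepsilon_n=r_t/4+C_1\varepsilon_n,$$

where we may take $C_1\ge r_0$. This is at most $r_{t+1}$ as long as $r_t\ge4C_1\varepsilon_n$.

The induction therefore continues to the first $t^*$ with $r_{t^*}<4C_1\varepsilon_n$, and $t^*\le\lceil\log_2n\rceil$. Later rounds move the estimate by at most $2r_{t^*}$ in total. Hence $|\hat F-F^*|_*\le12C_1\varepsilon_n$, which proves the error bound.

Each round solves $O(p^{q+1})$ feasibility problems. With auxiliary variables for the norm, each has $O(p^2m_n)$ variables and polynomially many linear constraints. ∎

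Corollary 1 follows from the triangle inequality.

**Proof of Theorem 3.** By (A.1), $\log\mathrm Ee^{\theta^{3/4}X_j}=v_j\theta^{3/2}/2+O(\theta^{3/4})$. Apply Lemma A.3 with $U=0$, first with $I=\emptyset$ and then with $I=\{j\}$. The quadratic terms in (2.6) cancel, and

$$T_{kj}=\frac{\theta}{\gamma_k}\operatorname{osc}f_{kj}+o(\theta).$$

Fix $\theta$ so large that the remainder is at most $\theta c_f/(4L)$ in absolute value. The expectations in (2.6) are at least one, and the corresponding variances are at most $C_\theta$. For small $\log(np)/n$, the median-of-means bound gives $\hat S_k=S_k$ for all $k$, with probability at least $1-1/(2np)$.

Intersect this event with that of Lemma A.4. Then $(a,F^*)$ is feasible in Step IV. Apply Lemma A.4(ii) to $(\hat a,\hat F)$ with $D=S_k$, and put $\Delta=\max_k\max_{j\in S_k}|c_j-c_k|$. Assumption B gives

$$\max\{\|G\|,c_f\Delta\}\le2\eta(\|G\|+\Delta)+C'\varepsilon_n.$$

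Choosing $\eta=1/\{4(1+1/c_f)\}$ at the outset yields $\|G\|+\Delta\le C\varepsilon_n$. The result follows from

$$\frac{\hat F_k}{\hat a_k}-\frac{F_k}{a_k}=\frac{G_k}{\hat a_k},\qquad\frac{\hat a_j}{\hat a_k}-\frac{a_j}{a_k}=\frac{a_j(c_j-c_k)}{\hat a_k}.\qquad∎$$

**Proof of Theorem 4.** (i) Consider the two-gene system with $F_1=-x_1$ and $F_2=-x_2+f(x_1)$. Fix a nonconstant saturating $f_0$ that satisfies (A2) with $L/2$ in place of $L$, and let $c_f\le\frac12\operatorname{osc}f_0$. We compare $f=f_0$ with $f=f_0+\Gamma''$, where $\Gamma$ is smooth and supported in $(-M,M)$, and $|f|\le L$. We claim that the two stationary laws satisfy

$$\chi^2\le C\|\Gamma\|_2^2. \tag{A.13}$$

Let $\varphi$ be the standard normal density. We have $X_2=Z_2+Y$, where $Y=\int_0^\infty e^{-t}f(X_1(-t))\,dt$ and $Z_2$ is standard normal and independent of the path of $X_1$. Put $u_m(y)=\mathrm E(Y^m\mid X_1=y)$, so that $|u_m|\le L^m$. Reversibility and the Markov property of $X_1$ give

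$$u_0=1,\qquad u_m=m\mathcal R_m(fu_{m-1}),\qquad\mathcal R_m=\int_0^\infty e^{-mt}P_t\,dt.$$

The operator $m\mathcal R_m$ is a self-adjoint contraction on $L^2(\varphi)$.

If $\|g\|_{L^2(\varphi)}\le1$, then $V=\mathcal R_mg$ solves $V''-yV'=mV-g$. Pairing this equation with $V$ gives $\|V'\|_{L^2(\varphi)}\le1$. Hence $V$ has Sobolev norm $\|V\|_{H^2[-M,M]}\le C$. In particular, $\|u_m\|_{H^2[-M,M]}\le C(m+1)L^m$.

The space $H^2[-M,M]$ is an algebra, so two integrations by parts give

$$\Big|\int\Gamma''u_{m-1}V\varphi\Big|=\Big|\int\Gamma\,(u_{m-1}V\varphi)''\Big|\le CmL^m\|\Gamma\|_2.$$

By duality, the same bound holds for $\|\mathcal R_m(\Gamma''u_{m-1})\|_{L^2(\varphi)}$.

Let $u_m$ refer to $f_0+\Gamma''$, and let $\bar u_m$ be its difference from the moment for $f_0$. Then $\bar u_0=0$ and

$$\bar u_m=m\mathcal R_m(f_0\bar u_{m-1})+m\mathcal R_m(\Gamma''u_{m-1}).$$

By induction, $\|\bar u_m\|_{L^2(\varphi)}\le C^m\|\Gamma\|_2$.

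The conditional density of $X_2$ given $X_1=y$ is $\varphi(x)\sum_mu_m(y)\mathrm{He}_m(x)/m!$, where $\mathrm{He}_m$ are the Hermite polynomials. It is at least $\varphi(x)e^{-L|x|-L^2/2}$. Gaussian hypercontractivity gives $\|\mathrm{He}_m\|_{L^4(\varphi)}\le3^{m/2}\sqrt{m!}$. The Minkowski and Cauchy–Schwarz inequalities now yield

$$\sqrt{\chi^2}\le C\sum_{m\ge1}\frac{3^{m/2}\|\bar u_m\|_{L^2(\varphi)}}{\sqrt{m!}}\le C\|\Gamma\|_2,$$

which is (A.13).

Now take $\lfloor p/2\rfloor$ independent copies of the system with $f_0$, plus an isolated gene if $p$ is odd. Perturb one copy using $\Gamma(u)=c_0h^{\varrho+2}K\{(u-y)/h\}$, with $h$ as in Step II. Let $y$ run over order $1/h$ centers with disjoint supports in $(-M,M)$.

For small $c_0$, this gives $\mathcal N\ge cp/h$ networks satisfying Assumptions A and B. Their pairwise distances in the loss are at least a constant times $c_0h^\varrho$. By (A.13), the Kullback–Leibler divergence of each $n$-sample law from the unperturbed one is at most

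$$Cc_0^2nh^{2\varrho+5}\le Cc_0^2\log(np).$$

For small $\log(np)/n$, we have $\mathcal N\ge16$ and $\log\mathcal N\ge c\log(np)$. Choose $c_0$ so that the divergence is at most $\frac14\log\mathcal N$. By Fano's inequality (Tsybakov 2009), every test among these networks has maximal error probability at least $1/2$. This proves (i).

(ii) Let $R=3\sqrt{\log n}$, and let $[u]_R$ denote $u$ truncated to $[-R,R]$. Put $s=(1+R)^{-\tau}$, or $s=e^{-R}$ for the exponential envelope. Compare the drift $-x$ with

$$F(x)=(-x_1+s[x_2]_R,\;-x_2-s[x_1]_R).$$

For large $n$, both belong to the class after constants are moved into the intercepts. Their distance in the loss is $2sM$.

Let $F^{\rm lin}$ be $F$ without truncation, and let $P_t^{\rm lin}$ be its semigroup. Its stationary law is $N(0,I)$, the same as for the drift $-x$. Its transition law is Gaussian with covariance $(1-e^{-2t})I$ and mean a rotation of $e^{-t}x$. Hence $|\nabla P_t^{\rm lin}\phi|\le(e^{2t}-1)^{-1/2}$ for continuous $\phi$ with $|\phi|\le1$.

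If $X$ is stationary under $F$, then

$$\mathrm E\phi(X)-\int\phi\,dN(0,I)=\int_0^\infty\mathrm E\{(F-F^{\rm lin})\cdot\nabla P_t^{\rm lin}\phi\}(X)\,dt.$$

Since $sR\le1$, (A.1) gives $|X_k-Z_k|\le1$. The total variation distance between the two stationary laws is therefore at most

$$C\,\mathrm E|(F-F^{\rm lin})(X)|\le Ce^{-(R-1)^2/2},$$

with an absolute constant $C$. Multiplied by $n$, this tends to zero. For large $n$, every estimator thus has loss at least $sM$, with probability at least $1/3$, under one of the two networks. ∎
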